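# The Optimal Query Complexity of Minimising Absolute Polynomial Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Lezeau, Fam, Monod and Ren minimise positive sums of absolute polynomials by searching polydisc spaces. We determine how far such methods can be improved in the worst case. Fix a non-Archimedean local field with its normalised absolute value, a dimension $n$ and an exponent $s\ge1$. Consider objectives $\sum_i a_i|f_i|^s$ on the unit polydisc, with integral polynomials $f_i$, positive weights of total at most one, and no bound on the degrees or the number of summands. We prove that the number of black-box queries needed to find an $\varepsilon$-minimiser has order exactly $\varepsilon^{-n/(1+s)}$.

The lower bound holds for deterministic and coin-tossing algorithms that receive the value and all directional derivatives at any polydisc, even when the $f_i$ are affine. The upper bound is attained by a deterministic algorithm that evaluates only at points and reconstructs the whole objective. For $s=1$ the optimal order is $\varepsilon^{-n/2}$, whereas deterministic optimistic optimisation needs order $\varepsilon^{-n}$. The main tool is a non-Archimedean analogue of Dudley's approximation theorem, with constants independent of the degrees.

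**Keywords:** Non-Archimedean fields, Polydisc spaces, Query complexity, Global optimisation

## 1 Introduction

Many losses in $p$-adic learning are positive sums of absolute values of polynomials. Lezeau, Fam, Monod and Ren [LFMR26] extend these losses from $K^n$ to the polydisc space $\mathcal B^n$, where they have directional derivatives, and propose them as analogues of convex functions. Their algorithms access the loss through its values and derivatives. The one with a general convergence guarantee is deterministic optimistic optimisation (DOO). Its analysis [LFMR26, Proposition 82 and Theorem 83] gives accuracy $\varepsilon$ after $O(\varepsilon^{-n})$ steps, independently of the degrees and the number of summands.

This is also the cost of minimising an arbitrary Lipschitz function. One may therefore ask whether the algebraic form of the loss permits a better rate, and whether information at polydiscs of positive radius helps to obtain it.

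We answer both questions. The number of queries can be reduced to its square root, $\varepsilon^{-n/2}$, and no further. Values at $K$-points already achieve this order, so values and derivatives on $\mathcal B^n$ can improve the worst case only by a factor independent of $\varepsilon$.

### 1.1 Main Contributions and Structure of the Paper

Section 2 fixes the model and states the main result, Theorem 4. We treat the powers $|f_i|^s$ for all $s\ge1$, which includes least squares losses.

Section 3 contains the lower bounds. Theorem 7 hides a well of depth about $r^{1+s}$ in a ball of radius $r$, so that no query outside the ball detects it. Proposition 9 shows that the optimal rate is out of reach of deterministic algorithms that fix their queries in advance. Proposition 10 shows that DOO needs order $\varepsilon^{-n}$ steps already for sums of two terms.

Section 4 attaches a pseudometric to an objective. Theorem 16 covers the unit polydisc by $O(\varepsilon^{-n/(1+s)})$ cosets of lattices, on each of which the objective varies by at most $\varepsilon$.

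These cosets depend on the unknown summands. Section 5 shows how to estimate the pseudometric from averages of the objective along lines. Section 6 turns this into an algorithm, which uses each approximation of the objective to choose the queries for a better one.

### 1.2 Connection to Existing Literature

DOO is due to Munos [Mun11]. Salazar et al. [Sal+26] develop gradient methods on products of the same trees as [LFMR26]. Baker [Bak26] and Mihara [Mih26] prove NP-hardness of $p$-adic linear regression in growing dimension, with the data given explicitly. The closest black-box result known to us is by Duan and Wu [DW26]. They show that the longest vector problem for a $p$-adic lattice of rank $m\ge2$ needs exactly $(p^m-1)/(p-1)$ deterministic norm queries. We know of no earlier determination of the worst-case rate in $\varepsilon$ for absolute polynomial sums.

Several of our ideas have classical sources. Hiding a bump is a standard lower bound technique [NY83]; here the bump must be built from positive summands and concealed from all polydisc queries.

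Over $\mathbb R$, Lipschitz convex functions are approximated by $O(\varepsilon^{-n/2})$ affine pieces [Dud74, BI75]. Adaptive sampling of convex functions is studied in [Rot92, Sim+18], and sampling at prescribed points in [Bon+26]. Our lattices play the role that Macbeath regions play in that theory [BL88, AFM17].

Our pseudometric is a weighted, multiscale relative of the crossing distance of Chazelle and Welzl [CW89] and Haussler [Hau95]. The line averages of Section 5 form a truncation of Vladimirov's derivative of order $1+s$ [VVZ94].

## 2 Objectives and Query Algorithms

In this section we specify the objectives and the information available to an algorithm.

**Convention 1.** Throughout, $K$ is a non-Archimedean local field of any characteristic, with valuation ring $\mathcal O$, uniformiser $\pi$ and residue field of size $q$. We normalise $|\pi|=1/q$. We write $\|\cdot\|$ for the maximum norm on $K^n$ and $\operatorname{vol}$ for the Haar measure with $\operatorname{vol}(\mathcal O^n)=1$. A *lattice* is a compact open $\mathcal O$-submodule of $K^n$. We fix $n\ge1$ and a real $s\ge1$, and put
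$$\lambda=q^{1+s},\qquad \kappa=\int_{\mathcal O}|\tau|^s\,d\tau=\frac{\lambda-q^s}{\lambda-1}.$$
Thus $\lambda\ge4$ and $(\lambda-1)(1-\kappa)=q^s-1$. The letter $C$ denotes positive constants that depend only on $q,n,s$ and may change from line to line.

The space $\mathcal B^n$ consists of the closed polydiscs $B=B_{\mathcal B}(x,\rho)$ with centre $x\in K^n$ and multiradius $\rho\in\mathbb R_{\ge0}^n$, taken over a completed algebraic closure of $K$. For a polynomial $f$ one sets $|f(B)|=\sup_B|f|$. Points of $K^n$ are the polydiscs of radius zero. We write $\partial_{\mathbf v}$ for the one-sided derivative along a unit-speed geodesic with direction $\mathbf v$ [LFMR26, Definition 78].

**Definition 2.** The class $\mathcal F_s$ consists of all finite sums
$$\ell=\sum_i a_i|f_i|^s,\qquad f_i\in\mathcal O[x_1,\dots,x_n],\quad a_i>0,\quad \sum_i a_i\le1 .$$
We call $\ell$ *affine* if all $f_i$ have degree one. An *$\varepsilon$-minimiser* is a point $x\in\mathcal O^n$ with $\ell(x)\le\min_{\mathcal O^n}\ell+\varepsilon$.

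The class $\mathcal F_1$ is that of [LFMR26, Proposition 82], scaled to have $L\le1$ in the notation used there. The affine members of $\mathcal F_2$ are weighted least squares losses.

**Definition 3.** A *query* is a polydisc $B\in\mathcal B^n$. Its *answer* consists of the exact value $\ell(B)$ and all derivatives $\partial_{\mathbf v}\ell(B)$. An *algorithm* makes at most $N$ queries and then outputs a point of $\mathcal O^n$. Each query, and the output, is drawn from a countably supported distribution determined by the preceding queries and answers.

This includes deterministic algorithms and algorithms that toss finitely many coins per step. Computation between queries is unrestricted.

**Theorem 4.** *There are $c,C,\varepsilon_0>0$, depending only on $q,n,s$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *An algorithm that finds an $\varepsilon$-minimiser of every affine $\ell\in\mathcal F_s$ with probability at least $2/3$ needs at least $c\,\varepsilon^{-n/(1+s)}$ queries.*
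2. *A deterministic algorithm finds an $\varepsilon$-minimiser of every $\ell\in\mathcal F_s$ from at most $C\varepsilon^{-n/(1+s)}$ values of $\ell$ at points of $\mathcal O^n$.*

The two parts are proved in Theorems 7 and 22.

## 3 Lower Bounds

We first construct hard objectives as averages over a continuum of affine functions. We then replace them by finite sums that give exactly the same answers.

### 3.1 Averages of Affine Objectives

Let $\mathcal A$ be the compact set of polynomials $g=u\cdot x-b$ with $u\in(1+\pi\mathcal O)^n$ and $b\in\mathcal O$. For $B=B_{\mathcal B}(x,\rho)$ put $R=\max_\nu\rho_\nu$. All $u_\nu$ are units, so [LFMR26, Corollary 40] gives
$$|g(B)|=\max(|g(x)|,R).\tag{1}$$
For a Borel probability measure $\mu$ on $\mathcal A$, define $\ell_\mu(B)=\int|g(B)|^s\,d\mu(g)$.

By [LFMR26, Lemma 12], a geodesic leaving $B$ is, for small $t\ge0$, of the form
$$t\mapsto B_{\mathcal B}(x',\rho+t\sigma),\qquad x'\in B\cap K^n,\quad\sigma\in\mathbb R^n.\tag{2}$$

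**Lemma 5.** *For every $\mu$ and every finite set of queries, some affine $\ell\in\mathcal F_s$ gives the same answers to these queries as $\ell_\mu$.*

*Proof.* Fix a query $B$. Along (2), the largest radius equals $R+\alpha t$ for small $t$, where $\alpha$ does not depend on $g$. By (1), the derivative of $|g|^s$ in this direction is
$$sR^{s-1}\alpha\,\mathbf 1[|g(x')|\le R]\quad\text{if }\alpha\ge0,\qquad sR^{s-1}\alpha\,\mathbf 1[|g(x')|<R]\quad\text{if }\alpha<0,$$
with $0^0=1$. The difference quotients are bounded uniformly in $g$, so we may differentiate under the integral.

If $R=0$, then $x'=x$. If $R>0$, both indicators depend on $x'$ only through the open ball of radius $R$ around it, and finitely many such balls cover $B\cap K^n$. Hence the answers to finitely many queries are determined by the $\mu$-mean of one bounded Borel map $\mathcal A\to\mathbb R^M$, for some finite $M$.

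The mean of an integrable random vector is a finite convex combination of its values [Ric57]. So a finitely supported probability measure gives the same answers. ∎

Fix $k\ge1$ and $r=q^{-k}$, and partition $\mathcal O^n$ into $q^{nk}$ balls of radius $r$. We say that $B=B_{\mathcal B}(x,\rho)$ *hits* such a ball $Q$ if $x\in Q$ and $R\le r$. A polydisc hits at most one ball.

For $c\in\mathcal O^n$, and with $u$ uniform on $(1+\pi\mathcal O)^n$, put
$$\psi_c(B)=\mathbb E_u\max\big(|u\cdot(x-c)|,R\big)^s .$$
This is $\ell_\mu$, where $\mu$ is the law of $u\cdot x-u\cdot c$.

**Lemma 6.** *If $B$ does not hit $Q$, then $\psi_c(B)$ is independent of $c\in Q$. The same holds along an initial segment of every geodesic leaving $B$.*

*Proof.* Suppose $x\notin Q$. Then $u\cdot(x-c)$ is uniformly distributed on the disc in $K$ with centre $\sum_\nu(x_\nu-c_\nu)$ and radius $\|x-c\|/q\ge r$. This disc is independent of $c\in Q$. If instead $x\in Q$ and $R>r$, then $\psi_c(B)=R^s$.

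For the second claim, use (2). If $R>r$, this inequality persists for small $t$. Otherwise $B\cap Q=\emptyset$, so $x'\notin Q$. ∎

### 3.2 Hiding a Minimum

We now move the hyperplanes that meet a given ball so that they pass through a single point of it.

**Theorem 7.** *Let $k\ge1$ and $0<\varepsilon<\kappa\lambda^{-k}$. Suppose that an algorithm with $N$ queries finds an $\varepsilon$-minimiser of every affine $\ell\in\mathcal F_s$ with probability at least $2/3$. Then*
$$N+1\ge\tfrac23\,q^{nk}.$$
*In particular, $N+1\ge\frac23q^{-n}(\kappa/\varepsilon)^{n/(1+s)}$ whenever $\varepsilon<\kappa/\lambda$.*

*Proof.* Let $u\in(1+\pi\mathcal O)^n$ and $b\in\mathcal O$ be independent and uniform, and let $\ell_0$ be the resulting average. It equals $\kappa$ at every point of $\mathcal O^n$.

For each ball $Q$ choose $c\in Q$. Define a second average $\ell_Q$ by replacing $b$ with $u\cdot c$ on the event $|b-u\cdot c|\le r$. Given $u$, this event has probability $r$. Conditionally on it, $b$ has the law of $u\cdot c'$ with $c'$ uniform in $Q$. Therefore
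$$\ell_Q=\ell_0+r\big(\psi_c-\mathbb E_{c'}\psi_{c'}\big).$$
By Lemma 6, $\ell_Q$ and $\ell_0$ give the same answer to every query that does not hit $Q$. Moreover $\psi_c(c)=0$ and $\mathbb E_{c'}\psi_{c'}(c)=\kappa r^s$. Hence
$$\ell_Q(c)=\kappa-\kappa\lambda^{-k},\qquad \ell_Q(x)=\kappa\quad\text{for }x\in\mathcal O^n\setminus Q.\tag{3}$$

Run the algorithm with the answers of $\ell_0$. There are countably many possible runs. Given $\eta>0$, choose finitely many of them with total probability at least $1-\eta$. Counting its output, each run hits at most $N+1$ balls. So for some $Q$, the chosen runs that hit $Q$ have total probability at most $(N+1)q^{-nk}$.

By Lemma 5, some affine $\ell\in\mathcal F_s$ gives the same answers as $\ell_Q$ at $c$ and at all queries and outputs of the chosen runs. A chosen run that does not hit $Q$ has the same probability under $\ell$ as under $\ell_0$. By (3), its output is not an $\varepsilon$-minimiser of $\ell$. Thus
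$$2/3\le\eta+(N+1)q^{-nk},$$
and we let $\eta\to0$. For the last claim, take the largest admissible $k$. ∎

**Example 8.** Over $\mathbb Q_2$, weighted least squares in $n$ unknowns needs at least $\frac23 2^n-1$ queries for any accuracy $\varepsilon<1/14$. For $s=1$ the same holds for any $\varepsilon<1/6$. The cost is thus exponential in $n$ even at constant accuracy.

The same construction shows that adaptivity matters.

**Proposition 9.** *A deterministic algorithm that fixes fewer than $q^{nk}$ queries in advance has error at least $q^{-ks}/2$ on some affine $\ell\in\mathcal F_s$.*

*Proof.* Some ball $Q$ is not hit by any query. Take $c\in Q$ and $c'=c+(\pi^k,0,\dots,0)$. By Lemma 6, $\psi_c$ and $\psi_{c'}$ lead to the same output $x$. Since $|u\cdot(c-c')|=r$ for every $u$, we have $\psi_c(x)+\psi_{c'}(x)\ge r^s$. Both functions have minimum zero. Apply Lemma 5 to the one that is larger at $x$, using the queries together with $x$, $c$ and $c'$. ∎

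### 3.3 Extended Example: Deterministic Optimistic Optimisation

Let $s=1$. We recall DOO [LFMR26, Algorithm 4], for a digit set containing $0$. Its cells of depth $h$ are the balls of radius $q^{-h}$ in $\mathcal O^n$. Each cell is represented by its point $x$ whose digits vanish from position $h$ onwards. At each step DOO expands a leaf that maximises the score $-\ell(x)+Lq^{-h}$, where $L\ge1$ is a constant. It returns the best representative in its tree.

**Proposition 10.** *For every $k\ge1$ there is a sum of two terms $\ell\in\mathcal F_1$, of degrees at most two, on which DOO has error at least $q^{-k-1}/4$ throughout its first $q^{nk-1}$ steps.*

*Proof.* Let $c\in\mathcal O$ have all digits non-zero. Put $\eta=q^{-k}/4$ and $a=(1-\eta)/(2-1/q)\le2/3$, and let
$$\ell=a\,|x_1^2-\pi|+(1-a)\,|x_1-c| .$$
On the plateau $|x_1|<1$ we have $\ell=a+\eta$. Elsewhere in $\mathcal O^n$ we have $\ell=a+(1-a)|x_1-c|$. So $\min\ell=a$.

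Suppose that one of the $q^{nk-1}$ plateau cells of depth $k$ is still unexpanded. Then some leaf has score at least $-a-\eta+Lq^{-k}$. This exceeds $-a+Lq^{-k-1}$, which bounds the score of every leaf of depth $k+1$. Hence no cell of depth $k+1$ is expanded during the first $q^{nk-1}$ steps.

All representatives seen in these steps satisfy $|x_1-c|\ge q^{-k-1}$. Their error is therefore at least $\min(\eta,q^{-k-1}/3)\ge q^{-k-1}/4$. ∎

## 4 The Geometry of an Absolute Polynomial Sum

We turn to the upper bound. In this section and the next, we fix a representation $\ell=\sum_i a_i|f_i|^s\in\mathcal F_s$ and an integer $k\ge0$. We put
$$r=q^{-k},\qquad\delta=\lambda^{-k}=r^{1+s}.$$
Since $s\ge1$, we have $r^{2s}\le\delta$.

For $f\in\mathcal O[x_1,\dots,x_n]$ we write $f(x+h)=\sum_\beta f_\beta(x)h^\beta$. The polynomials $f_\beta$ again have coefficients in $\mathcal O$.

### 4.1 A Pseudometric

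The pseudometric charges a summand only when the leading term of its value changes.

**Definition 11.** For $b,c\in K$, let $\theta(b,c)=|b-c|$ if $|b-c|\ge|b|$, and $\theta(b,c)=0$ otherwise. For $x,y\in\mathcal O^n$ put
$$d(x,y)=\sum_i a_i\,\theta\big(f_i(x),f_i(y)\big)^s .$$

**Lemma 12.**

1. *The function $d$ is a pseudometric, and $|\ell(x)-\ell(y)|\le d(x,y)\le\|x-y\|^s$.*
2. *Let $f\in\mathcal O[x_1,\dots,x_n]$, $x\in\mathcal O^n$ and $\|h\|\le r$. Put $w=|\nabla f(x)\cdot h|$ and $\theta=\theta(f(x),f(x+h))$. If $w\le r^2$, then $\theta\le r^2$. If $w>r^2$, then $\theta=w$ when $|f(x)|\le w$, and $\theta=0$ otherwise.*

*Proof.* The condition $|b-c|\ge|b|$ is equivalent to $|b-c|=\max(|b|,|c|)$, and when it fails we have $|b|=|c|$. So $\theta$ is symmetric, and
$$\big||b|^s-|c|^s\big|\le\theta(b,c)^s\le|b-c|^s .$$

Suppose that $\theta(b,c)>0$ and $|b|\ge|c|$, so that $\theta(b,c)=|b|$. Let $b'\in K$. If $|b-b'|\ge|b|$, then $\theta(b,b')\ge|b|$. Otherwise $|b'|=|b'-c|=|b|$, and $\theta(b',c)=|b|$. Thus $\theta$ and $\theta^s$ satisfy the strong triangle inequality. Since the $f_i$ are $1$-Lipschitz on $\mathcal O^n$, part 1 follows.

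Part 2 follows from $|f(x+h)-f(x)-\nabla f(x)\cdot h|\le r^2$. ∎

The next lemma shows that a bound for $d$ passes from generators to the lattice they span, and improves under subdivision.

**Lemma 13.** *Let $x\in\mathcal O^n$, and let $\Lambda\subseteq\pi^k\mathcal O^n$ be a lattice spanned by vectors $h$ with $d(x,x+h)\le D$. If $y,y'\in x+\Lambda$ and $y-y'\in\pi^t\Lambda$ with $t\ge0$, then*
$$d(y,y')\le q^{-ts}(nD+\delta).$$

*Proof.* By Nakayama's lemma, the spanning set contains a basis $h_1,\dots,h_n$ of $\Lambda$. Fix $f=f_i$ and put
$$M=\max\big(r^2,|\nabla f(x)\cdot h_1|,\dots,|\nabla f(x)\cdot h_n|\big).$$
All non-constant coefficients of $\tau\mapsto f(x+\sum_\nu\tau_\nu h_\nu)$ have absolute value at most $M$. Hence $|f(y)-f(x)|\le M$ and $|f(y)-f(y')|\le q^{-t}M$.

If $|f(x)|>M$, then $|f(y)|>M$, so $\theta(f(y),f(y'))=0$. Otherwise Lemma 12(2) shows that $M=r^2$ or $M=\theta(f(x),f(x+h_\nu))$ for some $\nu$. In every case,
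$$\theta(f(y),f(y'))^s\le q^{-ts}\Big(\delta+\sum_\nu\theta(f(x),f(x+h_\nu))^s\Big).$$
Multiply by $a_i$ and sum over $i$. ∎

### 4.2 A Bézout Bound Independent of the Degree

We use three standard facts about a polynomial map $\Phi\colon\mathcal O^n\to\mathcal O^n$ with coefficients in $\mathcal O$ and Jacobian determinant $J_\Phi$.

- **Hensel's lemma** [Con]. If $\|\Phi(x)\|<|J_\Phi(x)|^2$, then $\Phi$ has exactly one zero $z$ with $\|z-x\|<|J_\Phi(x)|$. Necessarily $J_\Phi(z)\ne0$.
- **Bézout's inequality** [Ful98, §12.3]. If $\Phi$ has degree at most $m$, it has at most $m^n$ zeros with $J_\Phi\ne0$.
- **Change of variables** [Igu00, §7.4]. If $X$ is a Borel set on which $J_\Phi\ne0$, then $\int_X|J_\Phi|=\int\#(X\cap\Phi^{-1}(y))\,dy$.

**Lemma 14.** *For every such $\Phi$, of any degree, and every Borel set $Y\subseteq\mathcal O^n$,*
$$\int_{\Phi^{-1}(Y)}|J_\Phi|^{3/2}\le C\operatorname{vol}(Y).$$

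*Proof.* Let $X_t=\{|J_\Phi|=q^{-t}\}$ for $t\ge0$. We claim that $\Phi$ is at most $q^n(2t+1)^n$-to-one on $X_t$.

Fix $y\in\mathcal O^n$ and one of the $q^n$ balls $x_0+\pi\mathcal O^n$. Let $\Psi$ be the Taylor polynomial of $\Phi-y$ at $x_0$ of degree $2t+1$. On this ball, $\Psi$ differs from $\Phi-y$ by at most $q^{-2t-2}$, and their first derivatives differ by at most $q^{-2t-1}$.

Suppose that $x\in X_t$ lies in the ball and $\Phi(x)=y$. Then $|J_\Psi(x)|=q^{-t}$ and $\|\Psi(x)\|<q^{-2t}$. By Hensel's lemma, $\Psi$ has a non-degenerate zero at distance less than $q^{-t}$ from $x$. Two points $x$ that give the same zero are at distance less than $q^{-t}$, so they coincide by the uniqueness in Hensel's lemma for $\Phi-y$. Bézout's inequality for $\Psi$ proves the claim.

Changing variables on each $X_t$ now gives the lemma, with $C=q^n\sum_{t\ge0}(2t+1)^nq^{-t/2}$. ∎

### 4.3 Covering by Cosets of Lattices

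For $x\in\mathcal O^n$ and $D>0$, let
$$\Omega_D(x)=\{y:\|y-x\|\le r,\ d(x,y)\le D\},$$
and let $\Lambda_D(x)$ be the $\mathcal O$-span of $\Omega_D(x)-x$. It is a lattice by Lemma 12(1). The key estimate says that these lattices are, on average, comparable in volume to a ball of radius $r$.

**Lemma 15.** *There is a measurable function $V\colon\mathcal O^n\to[0,\infty]$ such that*
$$\frac1{\operatorname{vol}\Lambda_{2\delta}(x)}\le V(x)\quad\text{for all }x,\qquad\|V\|_{L^{3/2}}\le Cr^{-n}.$$

*Proof.* We introduce a countable family of *tests* $T=(g_T,j_T)$, with weights $w_T$, of two kinds:

- $(f_i,j)$ with weight $a_iq^{-js}/\delta$, for each $i$ and each $j\ge k$;
- $(x_\nu-c,k)$ with weight $1$, for each coordinate $\nu$ and each $c$ in a set of representatives of $\mathcal O/\pi^k\mathcal O$.

Since $s\ge1$ and $q\ge2$,
$$\sum_Tw_Tq^{j_T/2}\le\delta^{-1}\sum_{j\ge k}q^{-j(s-1/2)}+nq^{3k/2}\le(n+4)\,r^{-3/2}.\tag{4}$$

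Fix $x$ and write $\Lambda=\Lambda_{2\delta}(x)$. Call $T$ *active* at $x$ if $|g_T(x)|\le q^{-j_T}$, and put $\xi_T=\pi^{-j_T}\nabla g_T(x)$.

*Step 1: for each $h\in K^n\setminus\Lambda$, the active tests with $|\xi_T\cdot h|\ge1$ have total weight at least one.*

If $\|h\|>r$, one test of the second kind suffices. Otherwise $d(x,x+h)>2\delta$. The summands with $\theta(f_i(x),f_i(x+h))\le r^2$ contribute at most $\delta$ to this distance. For each remaining summand, Lemma 12(2) gives a $j\ge k$ with
$$\theta(f_i(x),f_i(x+h))=|\nabla f_i(x)\cdot h|=q^{-j}\ge|f_i(x)| .$$
The test $T=(f_i,j)$ is then active and has $|\xi_T\cdot h|=1$. Its weight is the contribution of the summand divided by $\delta$. These weights add up to more than one.

*Step 2: tuples with large determinant.*

We choose active tests $T_1,\dots,T_n$ successively. Given $T_1,\dots,T_{\nu-1}$, take a non-zero vector $h_\nu$ annihilated by $\xi_{T_1},\dots,\xi_{T_{\nu-1}}$, scaled to lie in $\pi^{-1}\Lambda\setminus\Lambda$. Let $T_\nu$ range over the active tests with $|\xi_{T_\nu}\cdot h_\nu|\ge1$. By Step 1, the resulting tuples have total product weight at least one.

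For each of these tuples, the matrix $(\xi_{T_\mu}\cdot h_\nu)$ is triangular. Therefore
$$1\le|\det(\xi_{T_\nu})_\nu|\,|\det(h_\nu)_\nu|\le|\det(\xi_{T_\nu})_\nu|\;q^n\operatorname{vol}\Lambda .$$
It follows that $1/\operatorname{vol}\Lambda\le V(x)$, where
$$V(x)^{3/2}=q^{3n/2}\sum_{T_1,\dots,T_n\text{ active at }x}w_{T_1}\cdots w_{T_n}\,|\det(\xi_{T_\nu})_\nu|^{3/2}.$$

*Step 3: integration.*

For a fixed tuple, apply Lemma 14 with $\Phi=(g_{T_1},\dots,g_{T_n})$ and $Y=\prod_\nu\pi^{j_{T_\nu}}\mathcal O$. The integral of $|\det(\xi_{T_\nu})_\nu|^{3/2}$ over the set where the tuple is active is at most $C\prod_\nu q^{j_{T_\nu}/2}$. By (4),
$$\int V^{3/2}\le C\Big(\sum_Tw_Tq^{j_T/2}\Big)^n\le Cr^{-3n/2}.\qquad∎$$

We deduce our analogue of Dudley's theorem, in a weighted form needed in Section 5.

**Theorem 16.** *There is a finite set $X\subseteq\mathcal O^n$ such that the sets $\Omega_{4\delta}(x)$, $x\in X$, cover $\mathcal O^n$, and*
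$$\sum_{x\in X}M(x)\le C\,\|M\|_{L^3}\,r^{-n}$$
*for every $M\colon\mathcal O^n\to\mathbb R_{\ge0}$ that is constant on balls of radius $r$. In particular, $\mathcal O^n$ is covered by at most $C\delta^{-n/(1+s)}$ cosets of lattices, on each of which $\ell$ varies by at most $(4n+1)\delta$.*

*Proof.* Let $X$ be maximal such that $y\notin\Omega_{4\delta}(x)$ for all distinct $x,y\in X$. It is finite by Lemma 12(1). The sets $\Omega_{4\delta}(x)$ cover $\mathcal O^n$, and the sets $\Omega_{2\delta}(x)$ are pairwise disjoint.

Let $t$ be least with $q^t\ge4n+1$, and put $Z_x=x+\pi^t\Lambda_{4\delta}(x)$. By Lemma 13, $Z_x\subseteq\Omega_{2\delta}(x)$. For $y\in Z_x$ we thus have $\Omega_{2\delta}(y)\subseteq\Omega_{4\delta}(x)$. Hence $\Lambda_{2\delta}(y)\subseteq\Lambda_{4\delta}(x)$, and $V(y)\ge1/\operatorname{vol}\Lambda_{4\delta}(x)$. This gives $\int_{Z_x}V\ge q^{-nt}$.

The $Z_x$ are disjoint and $M$ is constant on each of them. By Hölder's inequality and Lemma 15,
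$$\sum_{x\in X}M(x)\le q^{nt}\int MV\le q^{nt}\|M\|_{L^3}\|V\|_{L^{3/2}}\le C\|M\|_{L^3}r^{-n}.$$
For the last claim, take $M=1$ and apply Lemma 13 to the cosets $x+\Lambda_{4\delta}(x)$. ∎

**Example 17.** Polydiscs cannot replace the cosets in Theorem 16. Let $s=1$ and $\ell=|x_1+\dots+x_n|$. Suppose that a polydisc contains a zero of $\ell$ in $\mathcal O^n$, and that $\ell$ varies by at most $\varepsilon$ on its $K$-points. Then these points lie in a ball of radius $\varepsilon$. Covering the zero set therefore takes at least $\varepsilon^{-(n-1)}$ such polydiscs, which is of larger order than $\varepsilon^{-n/2}$ when $n\ge3$.

## 5 Measuring Distances by Evaluations

An algorithm does not see the summands of $\ell$, so it cannot compute $d$ directly. In this section we compare $d$ with a bounded linear functional of $\ell$.

### 5.1 Averages along Lines

**Definition 18.** Let $x\ne y$ in $\mathcal O^n$, and write $y=x+\pi^lu$ with $\|u\|=1$. For a continuous $F\colon\mathcal O^n\to\mathbb R$, let $A_j$ be the mean of $F(x+\tau u)$ over $\tau\in\pi^j\mathcal O$. We put $\Delta_{x,x}F=0$ and
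$$\Delta_{x,y}F=\sum_{j=0}^{l-1}\lambda^{j-l}(A_j-A_{j+1}).$$

Since $\lambda\ge4$, we have
$$|\Delta_{x,y}F|\le\|F\|_\infty.\tag{5}$$

The error caused by the non-linear terms of a polynomial $f$ will be measured by
$$H_f(x)=\max_{|\beta|=2}|f_\beta(x)|,\qquad e_j^f(x)=\max\big(H_f(x),q^{-j}\big)\,\mathbf 1\big[|f(x)|\le q^{-j}\big].$$
Put $e_j=\sum_ia_ie_j^{f_i}$. This function takes values in $[0,1]$ and is constant on balls of radius $q^{-j}$.

**Proposition 19.** *If $\|x-y\|=q^{-l}$, then*
$$(1-\kappa)\,d(x,y)-2\lambda^{-l}\ \le\ \Delta_{x,y}\ell\ \le\ d(x,y)+\lambda^{-l}\sum_{j=0}^le_j(x).$$

*Proof.* By linearity it suffices to treat $\ell=|f|^s$. Write $\phi(\tau)=f(x+\tau u)=\sum_mc_m\tau^m$. The case $\phi=0$ is trivial, so assume $\phi\ne0$. Put
$$G_j=\max_m\big(|c_m|q^{-jm}\big)^s,\qquad U_j=G_j-A_j\in[0,G_j],\qquad\theta_j=\theta(\phi(0),\phi(\pi^j)).$$
Thus $d(x,y)=\theta_l^s$. Let $z_j$ be the largest $m$ that attains the maximum in $G_j$. The sequence $z_j$ is non-increasing, and there are three cases.

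- If $z_j=0$, then $|\phi(\tau)-c_0|<|c_0|$ on $\pi^j\mathcal O$. So $U_j=\theta_j=0$.
- If $z_j=1$, then $\phi(\pi^j\tau)/(c_1\pi^j)$ has coefficients in $\mathcal O$ and is congruent modulo $\pi$ to $\tau$ plus a constant. It is an isometry of $\mathcal O$, and so preserves Haar measure. Hence $U_j=(1-\kappa)G_j$ and $\theta_j^s=G_j$.
- If $z_j\ge2$, then $\theta_j^s\le G_j\le q^{-2js}\le\lambda^{-j}$. Moreover $|f(x)|\le G_j^{1/s}\le q^{-2j}\max(H_f(x),q^{-j})$, which gives $\lambda^jG_j\le e_j^f(x)$.

Define $R_j=G_j-G_{j+1}-(\lambda-1)U_{j+1}$. We claim that
$$0\le R_j\le G_j\,\mathbf 1[z_j\ge2].\tag{6}$$

For the left inequality, note that $G_j\ge q^{sz_{j+1}}G_{j+1}$. This settles the case $z_{j+1}=0$. If $z_{j+1}=1$, use $(\lambda-1)U_{j+1}=(q^s-1)G_{j+1}$. If $z_{j+1}\ge2$, use $q^{2s}\ge\lambda$ and $U_{j+1}\le G_{j+1}$.

For the right inequality, $R_j\le G_j$ is clear. If $z_j=z_{j+1}\le1$, then $G_j=q^{sz_j}G_{j+1}$, and so $R_j=0$. If $z_j=1$ and $z_{j+1}=0$, then $|c_1|q^{-j-1}<|c_0|\le|c_1|q^{-j}$. The valuation is discrete, so $|c_0|=|c_1|q^{-j}$. Thus $G_j=G_{j+1}$, and again $R_j=0$. This proves (6).

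Now $A_j-A_{j+1}=\lambda U_{j+1}-U_j+R_j$. The sum defining $\Delta_{x,y}$ therefore telescopes to
$$\Delta_{x,y}|f|^s=U_l-\lambda^{-l}U_0+\lambda^{-l}\sum_{j=0}^{l-1}\lambda^jR_j .$$
The three cases show that
$$(1-\kappa)\theta_l^s-\lambda^{-l}\le U_l\le\theta_l^s+\lambda^{-l}e_l^f(x).$$
Together with (6), they also give $0\le\lambda^jR_j\le e_j^f(x)$. Since $0\le U_0\le1$, both inequalities follow. ∎

### 5.2 Controlling the Non-Linear Terms

Bounding each $e_j$ by one would lose a logarithmic factor. We avoid this by showing that the $e_j$ are small on average.

**Lemma 20.** *The function $E=\sum_{j=0}^ke_j$ satisfies $\|E\|_{L^{3n}}\le C$.*

*Proof.* We need a standard sublevel estimate (compare [KT07]). If $P\in K[\tau_1,\dots,\tau_n]$ has degree at most two and a coefficient of absolute value at least one, then
$$\operatorname{vol}\{\tau\in\mathcal O^n:|P(\tau)|\le\eta\}\le2n\,\eta^{1/(2n)}\qquad(\eta>0).\tag{7}$$
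We may assume $\eta<1$. For $n=1$, factorisation gives $|P(\tau)|\ge\prod|\tau-z|$, the product being over the at most two roots $z$ with $|z|\le1$. This implies (7).

For $n>1$, view $P$ as a polynomial in $\tau_n$. By induction, one of its coefficients exceeds $\eta^{(n-1)/n}$ in absolute value outside a set of volume $2(n-1)\eta^{1/(2n)}$. Off this set, apply the case $n=1$. This proves (7).

Now fix $f=f_i$ and $j$, and put $m=\lfloor j/3\rfloor$ and $\rho=q^{-m}$. Consider a ball of radius $\rho$. If $H_f\le\rho^{1/2}$ throughout the ball, then $e_j^f\le\rho^{1/2}$ there.

Otherwise, choose a centre $x_0$ with $H_f(x_0)>\rho^{1/2}$. Up to an error of at most $\rho^3$, the function $f(x_0+\pi^m\tau)$ is a quadratic polynomial with a coefficient larger than $\rho^{5/2}$. Since $q^{-j}\le\rho^3$, estimate (7) shows that $e_j^f$ vanishes outside a proportion $2n\rho^{1/(4n)}$ of the ball.

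Hence $\int e_j\le2n\,q^{-\lfloor j/3\rfloor/(4n)}$. As $0\le e_j\le1$, we conclude that
$$\|E\|_{L^{3n}}\le\sum_{j\ge0}\Big(\int e_j\Big)^{1/(3n)}\le C.\qquad∎$$

Combining this with Theorem 16 gives a covering described in terms of $\Delta$ alone.

**Corollary 21.** *The set $\mathcal O^n$ is covered by at most $Cr^{-n}$ sets $Z$ such that $\|y-y'\|\le r$ and $\Delta_{y,y'}\ell\le10\delta$ for all $y,y'\in Z$.*

*Proof.* Let $m(x)\ge0$ be the least integer with $q^{m(x)}\ge E(x)$. Like $E$, it is constant on balls of radius $r$. For each $x$ in the set $X$ of Theorem 16, cut $\Omega_{4\delta}(x)$ into at most $q^{nm(x)}$ pieces using balls of radius $q^{-k-m(x)}$.

Since $q^m\le q(1+E)$, Lemma 20 gives $\|q^{nm}\|_{L^3}\le C$. By Theorem 16, there are at most $Cr^{-n}$ pieces in total.

Let $y\ne y'$ lie in one piece. Then $d(y,y')\le8\delta$, and $\|y-y'\|=q^{-k-j}$ for some $j\ge m(x)$. Proposition 19 gives
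$$\Delta_{y,y'}\ell\le8\delta+\delta\lambda^{-j}\big(q^{m(x)}+j\big)\le10\delta.\qquad∎$$

## 6 An Optimal Algorithm

We now construct locally constant functions $F_0,F_1,\dots$ on $\mathcal O^n$ with $\|F_k-\ell\|_\infty\le\lambda^{-k}$. Let $t\ge0$ be the least integer such that
$$q^{-ts}\Big(\frac{14n}{1-\kappa}+1\Big)\le\frac1\lambda .$$
It depends only on $q,n,s$. We start with $F_0=0$ and repeat the following update.

**Algorithm 1: Refinement along Lattices**

**Require:** $k\ge0$ and $F_k$. Put $\delta=\lambda^{-k}$, and mark all of $\mathcal O^n$ as uncovered.

**While** there is an uncovered point, choose one, call it $x$, and do the following.

1. Let $\Lambda$ be the lattice spanned by $\pi^{2k}\mathcal O^n$ and all $h\in\pi^k\mathcal O^n$ with $\Delta_{x,x+h}F_k\le11\delta$.
2. Evaluate $\ell$ at one point of each of the $q^{nt}$ cosets of $\pi^t\Lambda$ in $x+\Lambda$.
3. On the uncovered part of each of these cosets, set $F_{k+1}$ equal to the value obtained.
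4. Mark $x+\Lambda$ as covered.

**Return** $F_{k+1}$.

**Theorem 22.** *For every $\ell\in\mathcal F_s$ and $k\ge0$, the function $F_k$ is obtained from at most $Cq^{nk}$ evaluations and satisfies $\|F_k-\ell\|_\infty\le\lambda^{-k}$ on $\mathcal O^n$. Consequently, for $0<\varepsilon<1$, at most $C\varepsilon^{-n/(1+s)}$ evaluations suffice to approximate $\ell$ uniformly on $\mathcal O^n$ within $\varepsilon$ and to find an $\varepsilon$-minimiser.*

*Proof.* The case $k=0$ holds because $0\le\ell\le1$ on $\mathcal O^n$. Suppose that $\|F_k-\ell\|_\infty\le\delta$. By (5),
$$|\Delta_{x,y}F_k-\Delta_{x,y}\ell|\le\delta\qquad\text{for all }x,y\in\mathcal O^n.\tag{8}$$

We first count the evaluations. Suppose that the algorithm chooses $x$, and that $y$ lies in the same set $Z$ of Corollary 21. By (8), $\Delta_{x,y}F_k\le11\delta$. So $y\in x+\Lambda$, and $y$ is never chosen afterwards. Each set $Z$ therefore contains at most one chosen point. The loop ends after at most $Cq^{nk}$ iterations, each using $q^{nt}$ evaluations.

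Next we bound the error. Let $h$ be one of the generators in Step 1. If $h\in\pi^{2k}\mathcal O^n$, then $d(x,x+h)\le q^{-2ks}\le\delta$. Otherwise, Proposition 19 and (8) give
$$(1-\kappa)\,d(x,x+h)\le\Delta_{x,x+h}\ell+2\delta\le14\delta .$$
Apply Lemma 13 with $D=14\delta/(1-\kappa)$. By the choice of $t$, the objective varies by at most $\delta/\lambda$ on each coset used in Step 2. Hence $\|F_{k+1}-\ell\|_\infty\le\lambda^{-k-1}$.

The costs of the stages form a geometric sum, so the first claim follows by induction. For the second, take the least $k$ with $\lambda^{-k}\le\varepsilon/2$ and output a minimiser of $F_k$. ∎

This completes the proof of Theorem 4.

**Remark 23.** Each step of Algorithm 1 is a finite computation. The function $F_k$ is constant on cosets of $\pi^{2k+t}\mathcal O^n$. For $h\notin\pi^{2k}\mathcal O^n$, the test in Step 1 therefore depends only on $x$ and $h$ modulo $\pi^{4k+t}$. For fixed $q,n,s$, the total number of arithmetic operations is polynomial in $1/\varepsilon$.

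## 7 Discussion

For $s=1$, the smallest worst-case error achievable with $N$ queries has order $N^{-2/n}$, compared with $N^{-1/n}$ for DOO. The optimal method chooses its cells adaptively, and these cells need not be polydiscs.

The results also clarify the comparison with convexity made in [LFMR26]. For approximation it is accurate: $\mathcal F_1$ admits the same exponent $n/2$ as Lipschitz convex functions. For minimisation it fails in the worst case. Real convex functions can be minimised with a number of first-order queries polynomial in $n$ and $\log(1/\varepsilon)$ [NY83]. Here, finding one near-minimiser costs the same order of queries as reconstructing the entire objective.

### 7.1 Directions for Future Research

Our bounds concern the class $\mathcal F_s$ as a whole. The objectives in Theorem 7 depend on the algorithm and on $\varepsilon$, and their number of summands is not bounded in advance. We have not determined the complexity for a prescribed number of summands. Lemma 5 matches only finitely many answers, so the lower bound also leaves open algorithms that sample exact points from a continuous distribution.

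The upper bound uses $s\ge1$ to absorb quadratic Taylor terms. Exponents $s<1$ arise when the absolute value is taken to a base smaller than $q$. We do not know whether $n/(1+s)$ remains the optimal exponent in that range.

Finally, we have not optimised the constants. Example 8 shows that they must grow exponentially with $n$. It would be interesting to know whether a simplified form of Algorithm 1 is competitive in small dimensions.

## References

[AFM17] S. Arya, G. D. da Fonseca, D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* 58 (2017).

[Bak26] G. D. Baker. Expressivity and NP-hardness of $p$-adic linear regression. *p-Adic Numbers Ultrametric Anal. Appl.* 18 (2026), 210–216.

[BI75] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16 (1975).

[BL88] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35 (1988).

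[Bon+26] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.

[Con] K. Conrad. A multivariable Hensel's lemma. Expository notes, University of Connecticut.

[CW89] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4 (1989).

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974).

[DW26] Z. Duan, H. Wu. Norm-query complexity of algorithmic problems in finite-dimensional $p$-adic normed spaces. arXiv:2608.22084.

[Ful98] W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).

[Igu00] J.-I. Igusa. *An Introduction to the Theory of Local Zeta Functions*. AMS/IP, 2000.

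[KT07] D. Kleinbock, G. Tomanov. Flows on $S$-arithmetic homogeneous spaces and applications to metric Diophantine approximation. *Comment. Math. Helv.* 82 (2007).

[LFMR26] P. Lezeau, Y. Fam, A. Monod, Y. Ren. Non-Archimedean polydisc spaces and applications to optimisation. arXiv:2606.07782.

[Mih26] T. Mihara. Generalisation of Baker's forcing method to arbitrary prime and NP-hardness of several $p$-adic optimisations. arXiv:2607.06092.

[Mun11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems* 24 (2011).

[NY83] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Ric57] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3 (1957).

[Rot92] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48 (1992).

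[Sal+26] J. Salazar, D. Kanevsky, M. Harvey, P. Getreuer, L. Dixon. Continuous optimization for $p$-adic models. arXiv:2609.25501.

[Sim+18] M. Simchowitz, K. Jamieson, J. W. Suchow, T. L. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523.

[VVZ94] V. S. Vladimirov, I. V. Volovich, E. I. Zelenov. *$p$-Adic Analysis and Mathematical Physics*. World Scientific, 1994.
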